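\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\Err}{\mathrm{Err}}
\allowdisplaybreaks

\begin{document}

\title[The velocity cutoff and the PNP system with resetting]{The velocity cutoff in the Deep Neural Network approach to the Vlasov-Poisson-Fokker-Planck system and the Poisson-Nernst-Planck system with resetting}
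\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35Q84, 35B25, 68T07, 82C40}
\keywords{Vlasov-Poisson-Fokker-Planck system, diffusion limit, velocity cutoff, artificial neural network, stochastic resetting}

\begin{abstract}
A neural network for a kinetic equation is trained on a bounded velocity interval $[-R,R]$. The loss function of Lee, Jang and Hwang for the Vlasov-Poisson-Fokker-Planck (VPFP) system imposes no condition at the ends of this interval. We determine all diffusion limits of positive networks whose loss is negligible. If $\eps$ is the Knudsen number, the answer depends only on the escape rate $\lambda\sim\sqrt{2/\pi}\,Re^{-R^2/2}\eps^{-2}$. When $\lambda$ has a finite limit, the possible limits are exactly the solutions of the Poisson-Nernst-Planck (PNP) system in which particles are reset, at that rate, to an arbitrary distribution. When $\lambda\to\infty$, for instance when $R$ is fixed, every nonnegative density of the correct mass is a limit. The loss therefore selects the PNP solution if and only if $R^2-4\log(1/\eps)-\log\log(1/\eps)\to+\infty$. For fixed parameters with $\eps R$ small, we also prove that the worst error at vanishing loss has the exact order $\min\{1,\lambda\}$. Without positivity it is infinite.
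\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation: a diagram with a velocity cutoff}
A kinetic equation is posed for all velocities, while a computation sees only a bounded set of them. Since Maxwellian tails are small, this truncation is usually regarded as harmless. In a diffusion limit, however, each particle explores the velocity space many times per unit of time, and rare visits to the cutoff can accumulate.

Lee, Jang and Hwang \cite{LJH} approximate the Vlasov-Poisson-Fokker-Planck (VPFP) system and the Poisson-Nernst-Planck (PNP) system by Deep Neural Networks (DNN). They study the diagram
\[
\begin{array}{ccc}
\text{DNN solution of VPFP}&\xrightarrow{\ \eps\to0\ }&\text{DNN solution of PNP}\\[2pt]
\big\downarrow{\scriptstyle\ \Loss\to0}&&\big\downarrow{\scriptstyle\ \Loss\to0}\\[2pt]
\text{solution of VPFP}&\xrightarrow{\ \eps\to0\ }&\text{solution of PNP}
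\end{array}
\]
where $\eps$ is the Knudsen number. Their networks are trained on $|v|\le R$ with $R=10$. The equation is of second order in $v$, but the loss contains no condition at $v=\pm R$. Their theorem for the left arrow \cite[Theorem 4.6]{LJH} assumes instead that the network and its $v$-derivative are close to those of the unknown solution at the cutoff. The training neither enforces nor checks this assumption.

We ask what the loss determines by itself, and \emph{which macroscopic dynamics can be reached from the upper left corner of the diagram}. The answer depends on two features of the method in \cite{LJH}. The output layer is a Softplus function, so the network is positive. Also, the first-order Poisson equation is penalized at both walls, and this fixes the total mass.

\subsection{Main results, difficulties and strategy}
Let $\mu(R)$ be the inverse of the mean time that the Ornstein-Uhlenbeck process needs to go from $0$ to $\pm R$:
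\begin{equation}\label{lambda}
\frac1{\mu(R)}=\int_0^R\!\!\int_0^v e^{(v^2-z^2)/2}\,dz\,dv,\qquad
\lambda=\lambda(\eps,R)=\frac{\mu(R)}{\eps^2}.
\end{equation}
By l'H\^opital's rule, $\mu(R)\sim\sqrt{2/\pi}\,Re^{-R^2/2}$ as $R\to\infty$.

Our main result, Theorem \ref{thm:limit}, classifies the diffusion limits. Suppose that $\eps R\to0$, that $\lambda\to r$, and that the loss stays below any prescribed tolerance of size $o(\eps^4/R)$. If $r<\infty$, the limits of positive networks are exactly the solutions of
\begin{equation}\label{reset}
\partial_t\rho=\partial_x(\partial_x\rho-\rho E)+r(\beta-\rho),\qquad \partial_xE=\rho-h,
\end{equation}
where $\beta(t)$ is an arbitrary nonnegative measure with the same mass as $\rho(t)$. If $r=\infty$, every nonnegative density of the correct mass is a limit. Consequently, the loss forces convergence to the PNP solution if and only if
\begin{equation}\label{threshold}
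R^2-4\log\frac1\eps-\log\log\frac1\eps\longrightarrow+\infty .
\end{equation}

Theorem \ref{thm:error} treats fixed $\eps$ and $R$. It gives an $L^1$ error bound for positive networks with no assumption at the cutoff and no smoothness of the exact solution. For small $\eps R$, the worst error that remains as the loss vanishes is comparable to $\min\{1,\lambda\}$, from above and from below. For networks of arbitrary sign it is infinite for all $\eps$ and $R$.

The first difficulty is that the loss gives no entropy or energy bound, because the flux through the cutoff is unknown. We only have positivity and approximate conservation of mass. We therefore test the equation with an exit-time function that vanishes at $v=\pm R$. This removes the unknown derivative at the cutoff and gives the unknown value a sign. A small perturbation of the test function also controls the singular terms near the cutoff. The result is a Duhamel formula in which mass is removed at the rate $\lambda$ and is returned through the values of the network at $v=\pm R$. These values, divided by the Maxwellian, become $\beta$.

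The second difficulty is to realize every $\beta$ with a loss below every tolerance, which a finite asymptotic expansion does not do. We solve the nonlinear truncated system exactly. The shape of the solution at the cutoff is prescribed, and its amplitude is a Lagrange multiplier for the mass.

\subsection{The Vlasov-Poisson-Fokker-Planck system}
Fix $T>0$ and put $\Omega=(-1,1)$ and $\Omega_T=(0,T)\times\Omega$. Let $f_0\in L^2(\Omega\times\R)$ be nonnegative and vanish for $|v|>R_0$, where $R_0\ge1$. This class contains the datum used in \cite{LJH}. Let $\rho_0=\int f_0\,dv$, and let $h\in L^2(\Omega)$ satisfy
\[
m=\int_\Omega\rho_0\,dx=\int_\Omega h\,dx>0 .
\]
We write
\[
\cE[\rho](x)=\int_{-1}^x(\rho-h)\,dy,\qquad \Lambda=m+\|h\|_{L^1},\qquad M(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}} .
\]
The VPFP system is
\begin{equation}\label{VPFP}
\eps^2\partial_tf+\eps v\partial_xf+\eps E\partial_vf=\partial_v(vf+\partial_vf),\qquad E=\cE[\rho],\qquad \rho=\int f\,dv,
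\end{equation}
with $f(0)=f_0$ and $f(t,\pm1,v)=f(t,\pm1,-v)$.

Let $\T=\R/4\mathbb Z$. A function on $\T\times\R$ is called \emph{specular} if it is invariant under $(x,v)\mapsto(2-x,-v)$. Distribution functions on $\Omega\times\R$ are extended as specular functions, and fields are extended by $E(2-x)=-E(x)$. A weak solution is one whose extension solves \eqref{VPFP} in distributions. As in \cite{LJH}, we take as given a solution $f_\eps$; see \cite{Car} for the existence theory. We only need it to be a nonnegative weak solution of mass $m$ in $C([0,T];L^1(\Omega\times\R))$, and it enters only in Theorem \ref{thm:error}.

Throughout, $0<\eps\le1$, $R\ge R_0$, $V=[-R,R]$ and $Q=\Omega_T\times V$. Constants $c,C>0$ depend only on $T,f_0,h,R_0$. The symbol $C_*$ denotes a quantity of the form $Ce^{C\eps R}$, so it absorbs powers of $\eps R$.

\subsection{The Poisson-Nernst-Planck system with resetting}
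We supplement \eqref{reset} with $\rho(0)=\rho_0$ and the no-flux condition, and understand it in the mild sense. Let $N_t(y)=N_t(y;\cdot)$ be the Neumann heat kernel of $\Omega$, and put $N_t\rho_0=\int N_t(y)\rho_0(y)\,dy$. For a finite measure $g$ on $\overline{\Omega_T}$, set
\[
\cN g(t)=\int_{\{s<t\}}N_{t-s}(y)\,dg(s,y),\qquad
\cN' g(t)=\int_{\{s<t\}}\partial_yN_{t-s}(y)\,dg(s,y).
\]

\begin{definition}
Let $\cS_\infty$ be the set of nonnegative $\rho\in L^1(\Omega_T)$ with $\int_\Omega\rho(t)\,dx=m$ for almost every $t$. A \emph{resetting measure} is a nonnegative measure $\beta$ on $\overline{\Omega_T}$ with time marginal $m\,dt$. For $0\le r<\infty$, let $\cS_r$ be the set of $\rho\in\cS_\infty$ such that, for some resetting measure $\beta$,
\begin{equation}\label{mild}
\rho=N_t\rho_0+\cN'(\cE[\rho]\rho)+r\,\cN(\beta-\rho).
\end{equation}
\end{definition}

For $r=0$, equation \eqref{mild} is the PNP system.

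\subsection{Mathematical results on the diffusion limit and on resetting}
The diffusion limit of the untruncated system was established by Poupaud and Soler \cite{PS} and by El Ghani and Masmoudi \cite{EM}. Wu, Lin and Liu \cite{WLL} treat reflecting walls, and quantitative results are given in \cite{Bla,CJ}. The variable $x+\eps v$, which we use in one test function, is standard; see \cite{Bla,CH}.

Diffusion with Poissonian resetting was introduced by Evans and Majumdar \cite{EvM}. That rare escapes occur at an asymptotically constant rate goes back to Kramers \cite{Kra}. The use of positivity and lost mass to bound a truncation error is known from the finite state projection of Munsky and Khammash \cite{MK}, where the truncation is absorbing. The function space in Part I is borrowed from the confined plasma problem of Temam \cite{Tem}.

\subsection{Neural networks and the Asymptotic-Preserving property}
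The assumption at the cutoff in \cite{LJH} comes from Hwang, Jang, Jo and Lee \cite[Theorem 3.6]{HJJL}. Later methods impose conservation laws or positivity on the network \cite{HS,CDP}. Abdo, Chai, Hu and Yang \cite{ACHY} prove error bounds with a velocity cutoff for the Boltzmann equation near a Maxwellian. Their collision operator is an integral operator, so it needs no boundary condition in $v$.

It is known that a plain residual loss can fail to be Asymptotic-Preserving in the sense of Jin \cite{Jin}, and micro-macro losses were designed for this reason \cite{JMW,LWX}. Ko, Son, Cho and Lee \cite{KSCL} show that the $L^2$ loss fails for the BGK model, and they repair it with a velocity weight. In these examples a small residual is amplified. The failure found here persists below every tolerance, so no reweighting of the residuals removes it. To our knowledge, neither the set of limits nor the sharp size of the cutoff was known.

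\subsection{Outline of the paper}
Section \ref{sec:method} defines the networks and the loss, and collects the linear tools. Part I (Section \ref{sec:I}) constructs networks with vanishing loss. Part II (Section \ref{sec:II}) proves the Duhamel formula and the error bounds. Part III (Section \ref{sec:III}) classifies the diffusion limits. Section \ref{sec:end} discusses the scope of the results.

\section{Methodology: the networks, the loss function and the linear tools}\label{sec:method}

\subsection{The networks and the loss function}
A \emph{network} is a fully connected $\tanh$ network with a fixed number of hidden layers and arbitrary widths. A \emph{signed DNN solution} is a pair of networks $f(t,x,v)$, $E(t,x)$. In a \emph{positive DNN solution}, $f$ is a network followed by the Softplus function $z\mapsto\log(1+e^z)$. We put $f=0$ for $|v|>R$ and $\rho=\int_Vf\,dv$.

The total loss of \cite{LJH}, written for general $\eps$, $R$ and $h$, is
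\begin{align*}
\Loss(f,E)={}&\|\eps^2\partial_tf+\eps v\partial_xf+\eps E\partial_vf-\partial_v(vf+\partial_vf)\|_{L^2(Q)}^2
+\|\partial_xE-\rho+h\|^2_{L^2(\Omega_T)}\\
&+\|f(0)-f_0\|^2_{L^2(\Omega\times V)}+\|E(0)-\cE[\rho_0]\|^2_{L^2(\Omega)}\\
&+\sum_{x=\pm1}\int_0^T\Big(\int_0^R|f(t,x,v)-f(t,x,-v)|^2dv+|E(t,x)|^2\Big)dt .
\end{align*}
We use the following case of a theorem of Li.

\begin{theorem}[Li, Theorem 2.1 of \cite{Li}]\label{thm:Li}
A function that is smooth near a compact subset of $\R^n$ can be approximated uniformly on that set, together with its derivatives of order at most two, by $\tanh$ networks with one hidden layer.
\end{theorem}

The same holds at any fixed depth, because $\kappa^{-1}\tanh(\kappa z)\to z$ in $C^2_{\rm loc}$ as $\kappa\to0$.

\subsection{The exit-time function}
For $\delta\ge0$, let $u_\delta$ be the even $C^2$ function with
\[
u_\delta(0)=0,\qquad u_\delta'(v)=\int_0^ve^{(v^2-z^2)/2-\delta(v-z)}dz\quad(v\ge0).
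\]
Put $\mu_\delta=1/u_\delta(R)$ and $\chi_\delta=1-\mu_\delta u_\delta$. Then $0\le\chi_\delta\le1$ on $V$, and
\begin{equation}\label{chi}
\chi_\delta''-v\chi_\delta'=-\mu_\delta+\delta|\chi_\delta'|,\qquad \chi_\delta(\pm R)=0 .
\end{equation}
We omit the index when $\delta=0$, in agreement with \eqref{lambda}.

On $[0,R]$ we have $1\le u''\le1+Ru'$. Hence $\mu\le2$, $u\le Ru'$ and $u'\le R(1+u)$. On $V$ this gives
\begin{equation}\label{chibounds}
1-\chi\le R|\chi'|,\qquad |\chi'|\le R(\mu+1-\chi)\le3R .
\end{equation}
Also $e^{-\delta R}u'\le u_\delta'\le u'$ on $[0,R]$, and therefore
\begin{equation}\label{compare}
\frac{\mu_\delta}{\mu},\quad\frac{1-\chi_\delta}{1-\chi},\quad\frac{|\chi_\delta'|}{|\chi'|}\ \in[e^{-\delta R},e^{\delta R}]\qquad(0<|v|\le R).
\end{equation}

\subsection{The free kernel}
Let
\[
\cG=\partial_t+\eps^{-1}v\partial_x+\eps^{-2}(\partial_v^2-v\partial_v),\qquad \tau=t/\eps^2,\qquad q=e^{-\tau}.
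\]
The diffusion on $\R^2$ with generator $\cG-\partial_t$, started at $(y,w)$, has a Gaussian density $\Gamma_t(y,w;x,v)$. Its mean is $(y,0)+w\xi$ and its covariance is $\Sigma$, where
\[
\xi=(\eps(1-q),q),\qquad
\Sigma=\begin{pmatrix}\eps^2(2\tau-3+4q-q^2)&\eps(1-q)^2\\ \eps(1-q)^2&1-q^2\end{pmatrix}.
\]
In particular, $x+\eps v$ has mean $y+\eps w$ and variance $2t$. The kernel with specular reflection is the probability density on $\Omega\times\R$ given by
\[
K_t(y,w;x,v)=\sum_{k\in\mathbb Z}\big[\Gamma_t(y,w;x+4k,v)+\Gamma_t(y,w;2-x+4k,-v)\big].
\]
We put $K_tf_0=\iint K_t(y,w)f_0(y,w)\,dy\,dw$. For a finite measure $g$ in the variables $(s,y,w)$, we set
\[
\cK g(t)=\int_{\{s<t\}}K_{t-s}(y,w)\,dg,\qquad \cK'g(t)=\int_{\{s<t\}}\eps^{-1}\partial_wK_{t-s}(y,w)\,dg .
\]

\begin{lemma}\label{lem:kernel}
With norms in $L^1(\Omega\times\R)$, we have $\|\eps^{-1}\partial_wK_t(y,w)\|\le Ct^{-1/2}$ for all $y,w$. Moreover, as $\eps R\to0$,
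\[
\int_0^T\!\sup_{y,\,|w|\le R}\Big(\|K_t(y,w)-N_t(y)M\|+\|\eps^{-1}\partial_wK_t(y,w)-\partial_yN_t(y)M\|\Big)dt\to0 .
\]
\end{lemma}

\begin{proof}
The summation that defines $K$ does not increase $L^1$ norms, so we work with $\Gamma$. We have $\partial_w\Gamma=-\xi\cdot\nabla_{x,v}\Gamma$. By the Cauchy-Schwarz inequality,
\[
\|\partial_w\Gamma_t\|_{L^1}^2\le\xi\cdot\Sigma^{-1}\xi=\frac{1-4q+3q^2+2\tau q^2}{2\tau(1-q^2)-4(1-q)^2}.
\]
The denominator is positive because $\tau/2>\tanh(\tau/2)$. As $\tau\to0$, the numerator and the denominator are asymptotic to $2\tau^3/3$ and $\tau^4/3$. As $\tau\to\infty$, they are asymptotic to $1$ and $2\tau$. So the quotient is at most $C/\tau$, which proves the first claim.

Now fix $t>0$ and let $\eps R\to0$. Then $\Sigma\to\operatorname{diag}(2t,1)$, $\xi/\eps\to(1,0)$, and $w\xi\to0$ uniformly for $|w|\le R$. A nondegenerate Gaussian depends continuously in $W^{1,1}$ on its mean and covariance. Hence the integrand tends to zero. It is dominated by $C(1+t^{-1/2})$.
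\end{proof}

We need two more elementary facts. First, for nonnegative $Y,Z\in L^1(0,T)$ and $L>0$,
\begin{equation}\label{gronwall}
Y(t)\le Z(t)+L\int_0^t\frac{Y(s)}{\sqrt{t-s}}\,ds\quad\Longrightarrow\quad\|Y\|_{L^1}\le C_{L,T}\|Z\|_{L^1}.
\end{equation}
To see this, multiply by $e^{-4\pi L^2t}$ and integrate.

Second, for measures on $\overline{\Omega_T}$,
\begin{equation}\label{compact}
g_n\overset{*}{\rightharpoonup}g\quad\Longrightarrow\quad \cN g_n\to\cN g\ \text{ and }\ \cN'g_n\to\cN'g\ \text{ in }L^1(\Omega_T).
\end{equation}
Indeed, by continuity of translations in $L^1$, both kernels are continuous functions of $(s,y)\in\overline{\Omega_T}$ with values in $L^1(\Omega_T)$. They are therefore uniform limits of finite sums $\sum_i\zeta_i(s,y)k_i$, with $\zeta_i$ continuous and $k_i\in L^1(\Omega_T)$.

For $\rho,\tilde\rho\in\cS_\infty$ we have $\|\cE[\rho]\rho-\cE[\tilde\rho]\tilde\rho\|_{L^1(\Omega)}\le(\Lambda+m)\|\rho-\tilde\rho\|_{L^1(\Omega)}$. If they solve \eqref{mild} with $\beta$ and $\tilde\beta$, then \eqref{gronwall} gives
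\begin{equation}\label{stable}
\|\rho-\tilde\rho\|_{L^1(\Omega_T)}\le C_r\,r\,\|\cN(\beta-\tilde\beta)\|_{L^1(\Omega_T)} .
\end{equation}
Thus $\beta$ determines $\rho$, and $\cS_0$ has at most one element.

\section{Part I. On DNN solutions with vanishing loss and a prescribed shape at the cutoff}\label{sec:I}

A \emph{profile} is a function $\sigma(t,x)$ that is constant in $t$ on each interval of a finite partition of $[0,T]$, and is smooth, positive and specular in $x$, with $\int_\Omega\sigma\,dx=1$.

\begin{theorem}\label{thm:exist}
Fix $\eps$, $R$, a profile $\sigma$, a smooth specular function $b(x)$ and $\eta>0$. There are a signed DNN solution $(f,E)$ and a function $a\in L^2(0,T)$ such that
\begin{equation}\label{exist1}
\Loss(f,E)\le\eta,\qquad\big\|f|_{v=\pm R}-a\sigma-b\big\|_{L^2(\Omega_T)}\le\eta,
\end{equation}
\begin{equation}\label{exist2}
\|\partial_vf\|_{L^2(Q)}\le C_1(1+\|b\|_{C^1}),
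\end{equation}
where $C_1$ is independent of $b$ and $\eta$. If $b=0$, the same holds with a positive DNN solution and $a\ge0$, and in addition
\begin{equation}\label{exist3}
\|\rho-m\sigma\|_{L^1(\Omega_T)}\le C_\sigma\lambda^{-1/2}+\eta,
\end{equation}
where $C_\sigma$ is independent of $\eps$, $R$ and $\eta$.
\end{theorem}

\begin{proof}
\emph{Step 1: a viscous problem.} Let $0<\theta,\nu\le1$ and $R'=R+\theta$, and put
\[
\cO=\T\times(-R',R'),\qquad\cV=H^1_0(\cO)\oplus\R .
\]
Thus $\cV$ consists of the $H^1$ functions whose trace on $\{v=\pm R'\}$ is a single constant. We look for $f=b+\sigma U\in C([0,T];L^2(\cO))$, with $U(t)\in\cV$ and $f(0)=f_0$, such that
\begin{equation}\label{viscous}
\eps^2\frac d{dt}\int_\cO f\varphi+\int_\cO\Big[-\eps vf\,\partial_x\varphi+(vf+\partial_vf-\eps Ef)\partial_v\varphi+\nu\,\partial_xU\partial_x\varphi\Big]=0
\end{equation}
for all $\varphi\in\cV$. The field is delayed: $E(t)=\cE[\rho(\max\{t-\nu,0\})]$, where $\rho=\int_{-R'}^{R'}f\,dv$.

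Divide $[0,T]$ into intervals of length at most $\nu$ on which $\sigma$ is constant in time. On each of them, $E$ is already known and bounded. The bilinear form in $(U,\varphi)$ is bounded on $\cV$, and it becomes coercive after adding a multiple of the scalar product of $H=L^2(\cO,\sigma\,dx\,dv)$. By the theorem of J.-L. Lions \cite[Theorem 10.9]{Bre}, such a problem has a unique solution $U\in L^2_t\cV\cap H^1_t\cV'\subset C_tH$. This defines $f$ on $[0,T]$. By uniqueness, $f$ is specular. The choice $\varphi=1$ gives $\int_\Omega\rho\,dx=m$, so $E(t,\pm1)=0$.

\emph{Step 2: energy and positivity.} Take $\varphi=U$. The field term vanishes, because $f\partial_vU=\partial_v(bU+\sigma U^2/2)$ and $U$ has the same value at $v=\pm R'$. We obtain
\[
\frac{\eps^2}2\frac d{dt}\int_\cO\sigma U^2+\int_\cO\big(\sigma|\partial_vU|^2+\nu|\partial_xU|^2\big)
=-\eps\int_\cO v\Big(U\partial_xb+\frac{U^2}2\partial_x\sigma\Big)-\int_\cO vf\partial_vU .
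\]
The inequalities of Young and Gr\"onwall, applied between the finitely many jumps of $\sigma$, give
\begin{equation}\label{energy}
\sup_t\|f(t)\|_{L^2}+\|\partial_vf\|_{L^2_{t,x,v}}+\sqrt\nu\,\|\partial_xU\|_{L^2_{t,x,v}}\le C_1(1+\|b\|_{C^1}),
\end{equation}
with $C_1$ independent of $\nu,\theta,b$.

If $b=0$, we may also take $\varphi=\min\{U,0\}\in\cV$. The same identity then holds for $\min\{U,0\}$, which vanishes initially. Hence $f\ge0$ and $|E|\le\Lambda$.

\emph{Step 3: a uniform estimate for $b=0$.} Write $f=\sigma Mg$. Since $M$ is even, multiplication by $1/M$ preserves $\cV$, and we can take $\varphi=g$. Using $\int vMg^2dv=2\int Mg\,\partial_vg\,dv$, we find
\[
\frac{\eps^2}2\frac d{dt}\int_\cO\sigma Mg^2+\int_\cO\sigma M|\partial_vg|^2\le\eps\int_\cO(E\sigma-\partial_x\sigma)Mg\,\partial_vg .
\]
Since $|E|\le\Lambda$ and $\iint f_0^2/M<\infty$, it follows that $\int_0^T\!\int_\cO M|\partial_vg|^2\le C_\sigma\eps^2$.

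In this step, let $\chi$ and $\mu$ correspond to $R'$. By \eqref{chi}, $(M\chi')'=-\mu M$, and so $\int M|\chi'|^2=\mu\int M\chi\le\mu$. For $G\in H^1_0(-R',R')$ we deduce
\[
\mu\int M|G|\,dv=\int M\chi'\,|G|'\,dv\le\mu^{1/2}\Big(\int M|G'|^2dv\Big)^{1/2}.
\]
Apply this to $G=g-g|_{v=R'}$, and recall that $g|_{v=R'}$ depends only on $t$. For some function $\alpha(t)$ we get
\[
\|\rho-\alpha\sigma\|_{L^1(\Omega_T)}\le C_\sigma\lambda(\eps,R')^{-1/2}.
\]
Integration in $x$ gives the same bound for $\|m-\alpha\|_{L^1(0,T)}$. Therefore
\begin{equation}\label{pinned}
\|\rho-m\sigma\|_{L^1(\Omega_T)}\le C_\sigma\lambda(\eps,R')^{-1/2}.
\end{equation}

\emph{Step 4: the limit $\nu\to0$.} By \eqref{viscous} and \eqref{energy}, $\partial_tf$ is bounded in $L^2(0,T;H^{-1}(\cO))$. Along a subsequence, $f(t)$ converges weakly in $L^2(\cO)$, uniformly in $t$, and $\partial_vf$ converges weakly in $L^2$. The affine map $f(t)\mapsto\cE[\rho(t)]$ is compact from $L^2$ to $C(\overline\Omega)$, so the fields converge uniformly.

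The limit $f$ is specular, has mass $m$ and initial value $f_0$, and solves \eqref{VPFP} in distributions on $(0,T)\times\cO$. Its field $E=\cE[\rho]$ is continuous. The traces at $v=\pm R'$ converge weakly, so both equal $a(t)\sigma+b$ for some $a\in L^2(0,T)$. The bounds on $f$ and $\partial_vf$ in \eqref{energy} persist. If $b=0$, so do \eqref{pinned} and the signs of $f$ and $a$.

\emph{Step 5: approximation by networks.} Restrict $f$ to $|v|\le R$ and keep $E$. By \eqref{energy}, the density and the traces change by $O(\sqrt\theta)$ in $L^2(\Omega_T)$. We fix $\theta$ so small that these changes, and the change from $\lambda(\eps,R')$ to $\lambda(\eps,R)$ in \eqref{pinned}, are negligible compared with $\eta$.

Let $f^\kappa$ be the convolution of $f$ with $\zeta_\kappa(x)\zeta_\kappa(v)$, where $\zeta_\kappa\ge0$ is an even mollifier of width $\kappa<\theta/2$. It is specular. By the equation, it belongs to $H^1(0,T;C^2(\T\times V))$. As $\kappa\to0$, the function $f^\kappa$, its $v$-derivative, its traces at $v=\pm R$ and its initial value converge in $L^2$.

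The kinetic residual of $f^\kappa$ is a sum of commutators. Those of $E\partial_vf$ and $\partial_v(vf)$ tend to zero in $L^2$, because $f,\partial_vf\in L^2$ and $E$ is bounded. The remaining one is
\[
v\partial_xf^\kappa-(v\partial_xf)^\kappa=f*\big(\zeta_\kappa'(x)\,v\zeta_\kappa(v)\big).
\]
This kernel is bounded in $L^1$ and has zero mean and shrinking support. So this term also tends to zero in $L^2$.

Fix a small $\kappa$. Extend $f^\kappa$ and $E$ constantly in time outside $[0,T]$. Mollify $f^\kappa$ in $t$ and add a small positive constant to it, and mollify $E$ in $(t,x)$. These operations converge in $H^1(0,T;C^2)$ and in $C(\overline{\Omega_T})\cap L^2(0,T;H^1)$, respectively. The loss is continuous in these norms. We obtain a smooth pair $(F,\tilde E)$ with the required properties, and $F>0$ if $b=0$. It remains to apply Theorem \ref{thm:Li} to $\tilde E$ and $F$, or to $\tilde E$ and $\log(e^F-1)$ in the positive case.
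\end{proof}

\section{Part II. On the error of DNN solutions at a fixed Knudsen number}\label{sec:II}

We measure the loss by
\[
\ell=\eps^{-2}\sqrt{R\,\Loss(f,E)} .
\]
The worst error at vanishing loss is
\[
\Err_{+}(\eps,R)=\lim_{\eta\downarrow0}\ \sup\big\{\|f-f_\eps\|_{L^1(Q)}:\ \Loss(f,E)\le\eta\big\},
\]
where the supremum runs over positive DNN solutions. We define $\Err_{\rm signed}$ in the same way with signed DNN solutions. The sets involved are nonempty by Theorem \ref{thm:exist}.

\begin{theorem}\label{thm:error}\leavevmode
\begin{enumerate}
\item[(i)] Every positive DNN solution with $\ell\le1$ satisfies
\[
\|f-f_\eps\|_{L^1(\Omega_T\times\R)}\le Ce^{C\eps R}(\lambda+\ell).
\]
\item[(ii)] There is $c_0>0$, depending only on $T,f_0,h,R_0$, such that for $\eps R\le c_0$,
\[
c\min\{1,\lambda\}\le\Err_+(\eps,R)\le C\min\{1,\lambda\}.
\]
\item[(iii)] For all $\eps$ and $R$, we have $\Err_{\rm signed}(\eps,R)=\infty$.
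\end{enumerate}
\end{theorem}

\subsection{A Duhamel formula for positive DNN solutions}
In this subsection, $(f,E)$ is a positive DNN solution with $\ell\le1$. Put
\[
p(t)=|E(t,-1)|+|E(t,1)|+\|(\partial_xE-\rho+h)(t)\|_{L^1(\Omega)} .
\]
Integrating the Poisson residual in $x$, and using $\rho\ge0$ for the last inequality, we get
\begin{equation}\label{poisson}
\Big|\int_\Omega\rho\,dx-m\Big|\le p,\qquad |E-\cE[\rho]|\le p,\qquad|E|\le\Lambda+2p .
\end{equation}
By the Cauchy-Schwarz inequality,
\begin{equation}\label{psmall}
\|p\|_{L^2(0,T)}\le2\eps^2\ell,\qquad \frac R\eps\int_0^Tp\,(m+p)\,dt\le C\eps R\,\ell .
\end{equation}

Let $\varphi$ be a specular $C^2$ function of $(t,x,v)$ that vanishes at $v=\pm R$. Integration by parts over $(0,t)\times\Omega\times V$ gives
\begin{multline}\label{green}
\iint(f\varphi)(t)=\iint f_0\varphi(0)+\int_0^t\!\!\iint f\,(\cG+\eps^{-1}E\partial_v)\varphi\\
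-\eps^{-2}\int_0^t\!\!\int_\Omega\big[f\partial_v\varphi\big]_{v=-R}^{v=R}+O\big(C_*\ell\,\|\varphi\|_\infty\big).
\end{multline}
Here the kinetic residual, divided by $\eps^2$, and the initial residual have $L^1$ norms at most $C\ell$. The term at a wall is, up to sign,
\[
\eps^{-1}\int_0^t\!\!\int_0^Rv\,\big(f(v)-f(-v)\big)\varphi\,dv\,ds,
\]
and it is bounded by $C\eps R\,\ell\,\|\varphi\|_\infty$.

We define
\[
A(t)=\iint f(1-\chi),\qquad D(t)=\eps^{-1}\iint f|\chi'|,\qquad
B=u'(R)\sum_\pm f(t,x,\pm R)\,\delta_{\pm R}(v).
\]
We write $\bar B(t,x)=u'(R)\sum_\pm f(t,x,\pm R)$ for the marginal of $B$. By \eqref{chibounds}, $A\le\eps RD$.

\begin{lemma}\label{lem:positive}
For every $t\in[0,T]$,
\begin{equation}\label{apriori}
A(t)+\frac1{\eps R}\int_0^tD+\lambda\int_0^t\!\!\int_\Omega\bar B\le C_*\big(\lambda+\ell+p(t)\big).
\end{equation}
Moreover, there is $T'\in[(1-\eps^2)T,T]$ such that
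\begin{equation}\label{apriori2}
\frac1{\eps R}\int_0^TD+\lambda\int_0^{T'}\!\!\int_\Omega\bar B\le C_*(\lambda+\ell).
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta=\eps\Lambda+1/R$, so that $e^{\delta R}\le C_*$. By \eqref{chi} and \eqref{poisson},
\[
\eps^2(\cG+\eps^{-1}E\partial_v)\chi_\delta\ge-\mu_\delta+R^{-1}|\chi_\delta'|-2\eps p|\chi_\delta'| .
\]
We use \eqref{green} with $\varphi=\chi_\delta$. Since $f\ge0$ and $\iint f(t)\le m+p(t)$, we obtain
\begin{multline*}
\iint f(t)(1-\chi_\delta)+\frac1{\eps^2R}\int_0^t\!\!\iint f|\chi_\delta'|+\frac{|\chi_\delta'(R)|}{\eps^2}\sum_\pm\int_0^t\!\!\int_\Omega f|_{v=\pm R}\\
\le p(t)+\iint f_0(1-\chi_\delta)+\frac{\mu_\delta}{\eps^2}\int_0^T(m+p)+\frac{2\|\chi_\delta'\|_\infty}{\eps}\int_0^Tp\,(m+p)+C_*\ell .
\end{multline*}
The initial term is at most $m\mu_\delta u(R_0)\le C_*\lambda$. Now \eqref{apriori} follows from \eqref{chibounds}, \eqref{compare}, \eqref{psmall} and the identity $|\chi'(R)|=\mu u'(R)$.

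By \eqref{psmall}, some $T'\in[(1-\eps^2)T,T]$ has $p(T')\le C\ell$. Then \eqref{apriori} at $t=T'$ bounds both integrals over $(0,T')$. On the remaining interval, \eqref{chibounds} and \eqref{apriori} give
\[
D\le\frac R\eps\big(\mu(m+p)+A\big)\le C_*\frac R\eps(\lambda+\ell+p).
\]
Since $T-T'\le\eps^2T$ and $\|p\|_{L^1}\le C\eps^2\ell$, we conclude that $\int_{T'}^TD\le C_*\eps R(\lambda+\ell)$.
\end{proof}

\begin{lemma}\label{lem:duhamel}
We have
\begin{equation}\label{duhamel}
f=K_tf_0+\cK'(Ef)+\lambda\,\cK(B-f)+\mathcal R,\qquad\|\mathcal R\|_{L^1(\Omega_T\times\R)}\le C_*(\eps R\,\lambda+\ell).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and $\Phi\in C_c^\infty(\Omega\times\R)$ with $|\Phi|\le1$. Let $\Psi(s,y,w)=\iint K_{t-s}(y,w)\Phi$. This function is smooth and specular, and $\Psi(t)=\Phi$. It satisfies $\cG\Psi=0$ and $|\Psi|\le1$. By Lemma \ref{lem:kernel}, $\eps^{-1}|\partial_v\Psi|\le C(t-s)^{-1/2}$. By \eqref{chi},
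\begin{multline*}
(\cG+\eps^{-1}E\partial_v)(\chi\Psi)=-\lambda\Psi+\eps^{-1}E\partial_v\Psi\\
-(1-\chi)\eps^{-1}E\partial_v\Psi+\eps^{-1}\chi'\big(E\Psi+2\eps^{-1}\partial_v\Psi\big).
\end{multline*}
Take $\varphi=\chi\Psi$ in \eqref{green}. The term at the cutoff equals $\lambda\int_{\{s<t\}}\Psi\,dB$. We replace $\chi$ by $1$ in the initial and final terms, and take the supremum over $\Phi$. This yields
\[
\|\mathcal R(t)\|_{L^1}\le A(t)+C\mu+C_*\ell+C\int_0^t\frac{(1+p)(A+D)}{\sqrt{t-s}}\,ds .
\]
We have $A\le\eps RD$ and $\mu\le\eps R\lambda$. Also $\int_0^TpD\le C\eps R\ell$, by \eqref{chibounds} and \eqref{psmall}. Integration in $t$ and \eqref{apriori2} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}
(i) The functions $\Psi$ above decay rapidly in velocity, together with their derivatives. Testing the equation of $f_\eps$ with them gives $f_\eps=K_tf_0+\cK'(E_\eps f_\eps)$, where $E_\eps$ is the field of $f_\eps$. Let $Y(t)=\|f(t)-f_\eps(t)\|_{L^1}$, so that $Y\le2m+p$. By \eqref{poisson},
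\begin{equation}\label{nonlinear}
\|Ef-E_\eps f_\eps\|_{L^1_{x,v}}\le(\Lambda+2p)Y+m(Y+p)\le C(Y+p+p^2).
\end{equation}
Integrating \eqref{apriori} in time gives $\lambda\|\cK(B-f)\|_{L^1}\le C_*(\lambda+\ell)$. We subtract the two Duhamel formulas and apply Lemma \ref{lem:kernel} and \eqref{gronwall}. The constant $L$ in \eqref{gronwall} does not depend on $\eps$ or $R$, and (i) follows.

(ii) The upper bound follows from (i) and $Y\le2m+p$. For the lower bound, assume $\eps R\le1/2$ and put
\[
\psi(x)=\sin\frac{\pi x}2,\qquad\sigma_1=\frac12+\frac\psi4,\qquad\sigma_2=\frac12-\frac\psi4 .
\]
Let $(f_j,E_j)$, $j=1,2$, be given by Theorem \ref{thm:exist} with $\sigma=\sigma_j$ and $b=0$. Below, $o(1)$ refers to $\eta\to0$ with $\eps$ and $R$ fixed. Up to $o(1)$ in total variation,
\[
B_j=\tfrac12\alpha_j(t)\sigma_j(x)(\delta_R+\delta_{-R}),\qquad\alpha_j\ge0 .
\]
Integrate \eqref{duhamel} in $(t,x,v)$ and divide by $\lambda$. The term $\cK'(E_jf_j)$ has zero integral, so
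\[
\int_0^T\!\!\int_0^t\alpha_j\,ds\,dt\ge\frac{mT^2}2-C\eps R-o(1).
\]

The function $\psi(x+\eps v)$ is specular, and $\iint K_t(y,w)\psi(x+\eps v)=e^{-\pi^2t/4}\psi(y+\eps w)$. Testing with it, we find
\[
\|\cK(B_1-B_2)\|_{L^1}\ge\frac14\cos\frac{\pi\eps R}2\;e^{-\pi^2T/4}\int_0^T\!\!\int_0^t(\alpha_1+\alpha_2)-o(1)\ge c-C\eps R-o(1).
\]
On the other hand, subtract the formulas \eqref{duhamel} for $f_1$ and $f_2$, and estimate $E_1f_1-E_2f_2$ as in \eqref{nonlinear}. This gives
\[
\lambda\|\cK(B_1-B_2)\|_{L^1}\le C(1+\lambda)\|f_1-f_2\|_{L^1(Q)}+C\eps R\lambda+o(1).
\]
For $c_0$ small, it follows that $\|f_1-f_2\|_{L^1(Q)}\ge c\lambda/(1+\lambda)-o(1)$. One of $f_1,f_2$ is at least half this far from $f_\eps$.

(iii) Apply Theorem \ref{thm:exist} with $\sigma=1/2$ and $b=k\psi$, where $k\ge1$ and $\eta\le1$. Testing the trace with $\psi$ gives $\|f|_{v=R}\|_{L^1(\Omega_T)}\ge kT-C$. For $0<\theta\le1$ we also have
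\[
\|f|_{v=R}\|_{L^1(\Omega_T)}\le\theta^{-1}\|f\|_{L^1(Q)}+\sqrt{2T\theta}\,\|\partial_vf\|_{L^2(Q)} .
\]
By \eqref{exist2}, we can choose $\theta$, independent of $k$ and $\eta$, so that the last term is at most $kT/2$. Then $\|f\|_{L^1(Q)}\ge\theta(kT/2-C)$, and $k$ is arbitrary. \qed

\section{Part III. On the diffusion limits of DNN solutions}\label{sec:III}

Fix sequences $\eps_n$, $R_n\ge R_0$ and $\eta_n>0$ such that
\begin{equation}\label{regime}
\eps_nR_n\to0,\qquad\eta_n=o(\eps_n^4/R_n).
\end{equation}
The first condition allows a fixed cutoff, and it excludes only cutoffs far above the scale in \eqref{threshold}. The tolerances $\eta_n$ may decay arbitrarily fast. We put $\lambda_n=\lambda(\eps_n,R_n)$. A sequence $(f_n,E_n)$ of positive DNN solutions is \emph{admissible} if its loss for the parameters $(\eps_n,R_n)$ is at most $\eta_n$. We denote its densities by $\rho_n$.

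\begin{theorem}\label{thm:limit}
Assume \eqref{regime} and $\lambda_n\to r\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $r<\infty$, every admissible sequence has a subsequence along which
\[
f_n\to\rho M\ \text{ in }L^1(\Omega_T\times\R),\qquad E_n\to\cE[\rho]\ \text{ in }L^2(0,T;L^\infty(\Omega)),
\]
for some $\rho\in\cS_r$.
\item[(ii)] For every $r\in[0,\infty]$, the set of $L^1(\Omega_T)$ limits of the densities of admissible sequences is exactly $\cS_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
We attach the index $n$ to the quantities of Part II. By \eqref{regime} and \eqref{psmall}, $\ell_n\to0$, $\|p_n\|_{L^2}\to0$ and $T_n'\to T$. The quantities $C_*$ stay bounded.

\emph{Step 1: compactness for $r<\infty$.} Put $S_n=\lambda_n\bar B_n\mathbf 1_{\{t<T_n'\}}\ge0$. By \eqref{apriori2} and \eqref{poisson}, the functions $S_n$, $\rho_n$ and $E_n\rho_n$ are bounded in $L^1(\Omega_T)$. Along a subsequence, they converge weakly-$*$ as measures on $\overline{\Omega_T}$. By \eqref{compact},
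\[
\tilde\rho_n=N_t\rho_0+\cN'(E_n\rho_n)+\cN(S_n-\lambda_n\rho_n)
\]
converges in $L^1(\Omega_T)$ to some $\rho$.

Lemmas \ref{lem:duhamel} and \ref{lem:kernel} show that $f_n-\tilde\rho_nM\to0$ in $L^1$ on $\{t<T_n'\}$. On $\{t>T_n'\}$, the $L^1$ norms of both $f_n$ and $\tilde\rho_nM$ tend to zero. Hence $f_n\to\rho M$ and $\rho_n\to\rho$ in $L^1$. By \eqref{poisson}, $\rho\in\cS_\infty$.

\emph{Step 2: identification of the limit.} The functions $Y_n(t)=\|\rho_n(t)-\rho(t)\|_{L^1}$ satisfy $Y_n\le2m+p_n$, and so $Y_n^2\le4mY_n+p_n^2$. Thus $Y_n\to0$ in $L^2(0,T)$. By \eqref{poisson}, $E_n\to\cE[\rho]$ in $L^2(0,T;L^\infty)$ and $E_n\rho_n\to\cE[\rho]\rho$ in $L^1$.

Let $S$ be the limit of $S_n$ restricted to $\{t<T\}$. The restriction does not change $\cN S$, so
\[
\rho=N_t\rho_0+\cN'(\cE[\rho]\rho)+\cN(S-r\rho).
\]
Integration over $\Omega$ gives $S([0,t)\times\overline\Omega)=rmt$ for almost every $t$. Therefore $S$ has time marginal $rm\,dt$, and $S=r\beta$ for a resetting measure $\beta$. This proves (i).

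It also shows that every limit in (ii) lies in $\cS_r$ when $r<\infty$. For $r=\infty$, this follows directly from \eqref{poisson}. It remains to prove that every element of $\cS_r$ is a limit.

\emph{Step 3: profiles.} Fix a profile $\sigma$. For each $n$, apply Theorem \ref{thm:exist} with $b=0$ and a sufficiently small $\eta\le\eta_n$. We obtain an admissible sequence and functions $\alpha_n(t)$ such that
\[
\|S_n-\alpha_n\sigma\|_{L^1(\Omega_T)}\to0 .
\]
If $r=\infty$, then \eqref{exist3} gives $\rho_n\to m\sigma$. In this case we put $\rho^\sigma=m\sigma$.

If $r<\infty$, consider any subsequence as in Steps 1 and 2. On each open time interval where $\sigma$ is constant, $S$ is the product of its time marginal and $\sigma\,dx$. The marginal is $rm\,dt$, so $S=rm\sigma$. The limit therefore solves \eqref{mild} with $\beta=m\sigma$. By \eqref{stable}, this solution $\rho^\sigma$ is unique, and the whole sequence converges to it.

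\emph{Step 4: density.} The functions $\rho^\sigma$ are dense in $\cS_r$. To see this, let $\beta$ be a resetting measure. Average it over each of $k$ equal time intervals and apply $N_{1/k}$. The result has the form $m\sigma_k$ for a profile $\sigma_k$, and $m\sigma_k\overset{*}{\rightharpoonup}\beta$.

If $r<\infty$ and $\rho\in\cS_r$ corresponds to $\beta$, then $\rho^{\sigma_k}\to\rho$ in $L^1$ by \eqref{compact} and \eqref{stable}. If $r=\infty$ and $\rho\in\cS_\infty$, we take $\beta=\rho$, and then $m\sigma_k\to\rho$ in $L^1$. In both cases, we use the networks of Step 3 for $\sigma_{k(n)}$, with $k(n)\to\infty$ slowly enough. They form an admissible sequence with $\rho_n\to\rho$.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{regime}. The densities of all admissible sequences converge in $L^1(\Omega_T)$ to the PNP solution if and only if
\[
s_n=R_n^2-4\log\frac1{\eps_n}-\log\log\frac1{\eps_n}\longrightarrow+\infty .
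\]
If $s_n\to s\in\R$, the set of limits is $\cS_r$ with $r=\sqrt{8/\pi}\,e^{-s/2}$. If $s_n\to-\infty$, it is $\cS_\infty$.
\end{corollary}

\begin{proof}
If $s_n\to s\in\R$, then $R_n\sim2\sqrt{\log(1/\eps_n)}$, and the asymptotics of $\mu$ give $\lambda_n\to\sqrt{8/\pi}\,e^{-s/2}$. Since $\mu$ is decreasing, this extends to $s=\pm\infty$. The last two assertions now follow from Theorem \ref{thm:limit}.

If $s_n\to+\infty$, then $r=0$. By Theorem \ref{thm:limit}(i) and uniqueness, every admissible sequence converges to the PNP solution. Otherwise, $\lambda_n\to r\in(0,\infty]$ along a subsequence. Distinct profiles then give distinct limits $\rho^\sigma$. This is clear for $r=\infty$, and for $r<\infty$ it holds because \eqref{reset} recovers $\sigma$ from $\rho^\sigma$. At least one of these limits is not the PNP solution.
\end{proof}

\begin{remark}
We have $\mu(10)\approx1.5\times10^{-21}$. At the smallest Knudsen number in \cite{LJH}, $\eps=0.05$, this gives $\lambda\approx6\times10^{-19}$. Our results are therefore consistent with the simulations there, and they identify the Softplus layer as the feature that makes the cutoff safe. The value $\lambda=1$ is reached at $\eps\approx4\times10^{-11}$ for $R=10$, and already at $\eps\approx4\times10^{-3}$ for $R=5$.
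\end{remark}

\section{Conclusion}\label{sec:end}
Positivity and the two wall conditions for the field replace the missing condition at the velocity cutoff, with one exception. They determine how much mass returns through the cutoff, but not where it returns. This freedom produces a worst error of order $\min\{1,\lambda\}$, and in the diffusion limit it produces exactly the PNP systems with resetting. It disappears precisely under condition \eqref{threshold}.

The results concern the integral form of the loss and networks of unrestricted width. They describe what a small loss guarantees, and they do not say which of the possible limits a particular optimizer selects. The proofs use one space dimension through the reflection formula for the kernel and the bound of the field by the mass.

\end{document}
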